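# When the bracket of a modified Regula Falsi method shrinks to a point: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Fernández-Díaz and Menéndez-Pérez (2023) states that the bracketing radius of a Scaling Factor Regula Falsi method tends to zero if the scaling factors stay away from zero. As printed it is false, already for the Illinois and Pegasus methods on increasing analytic functions. We give a short proof for the setting in which its authors argue: infinitely many sign inversions, and roots of any finite multiplicity (or, more generally, what we call regular roots). The proof multiplies the ordinate ratios of two consecutive steps, and it gives decay that is geometric in the number of inversions. We also show that infinitely many inversions are necessary for the conclusion, and that the condition on the roots cannot be replaced by continuity. If all roots are regular, the approximations converge to a root whether or not the radius tends to zero.

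*Keywords:* Real function zeros; Modified Regula Falsi; Bracketing radius; Global convergence

## 1. Introduction

A bracketing method for $f(x)=0$ starts from $f\in C^0([a,b])$ with $f(a)f(b)<0$ and builds nested intervals on which $f$ changes sign. One may ask whether the approximations converge to a root, and whether the lengths $R_n$ of the intervals, called radii, tend to zero.

For classic Regula Falsi, Nguyen [8] proved that the approximations converge for every continuous $f$. The radii need not tend to zero, since one endpoint may stay fixed [9]. Methods designed to make them do so are given, for example, in [1].

The Illinois [3], Pegasus [4], Anderson–Björck [2] and Ford [7] methods try to release the fixed endpoint by multiplying its ordinate by a factor $\gamma$. Fernández-Díaz and Menéndez-Pérez [5] treat them together as Scaling Factor Regula Falsi (SFRF) methods. They cut the iteration at the sign inversions into finite "composed sequences" $T_j$, and write $R(T_j)$ for the radius after $T_j$. Their main theorem [5, Theorem 2] assumes $0<\Gamma_{\min}<\gamma<1$ and is given in two forms, presented as equivalent:

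$$\text{(A)}\quad \lim_{n\to\infty}R_n=0,\qquad\qquad \text{(B)}\quad \lim_{j\to\infty}R(T_j)=0 .$$

Their proof addresses (B), for a simple or multiple root at which $f$ has a Taylor expansion. It uses three lemmas on the errors of the approximations, and finally passes from $R(T_j)<R(T_{j-1})$ to a zero limit, which strict decrease alone does not justify. We know of no other proof. (The authors later published another SFRF method [6], whose text was not available to us.)

The two forms are not equivalent, because (B) presupposes infinitely many sign inversions. **Form (A) is false as printed, so we cannot prove it in that generality.** Form (B) is also false if $f$ is assumed only continuous.

In this work we prove (B) for all the scaling factors allowed in [5] and for all functions with regular roots, a class that includes roots of every finite multiplicity. The proof is a two-step cancellation that uses no errors, Taylor expansions or earlier results. We then show that (A) fails in every infinite run with finitely many inversions. So, for regular roots, we obtain (A) in every case in which it is true. Three examples show that the assumptions cannot be dropped.

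Two ingredients are not new. Identity (4) below is the scaled version of [8, Lemma 1], and Nguyen also argues at the steps where the sign changes. The proof of Theorem 2 is the textbook argument for Regula Falsi with a fixed endpoint [9].

## 2. Setting up the iteration

We write $x_n$ for the latest approximation and $y_n=|f(x_n)|$. The other end of the bracket is $p_n$, and $w_n>0$ is the absolute value of its possibly scaled ordinate. Initially $x_{-1}=p_0=a$, $x_0=b$ and $w_0=y_{-1}=|f(a)|$.

**Algorithm 1.** SFRF at step $n\ge0$.

(i) Compute

$$x_{n+1}=\frac{w_nx_n+y_np_n}{w_n+y_n}. \tag{1}$$

If $f(x_{n+1})=0$, **stop**.

(ii) (Secant step, or sign inversion) If $f(x_{n+1})f(x_n)<0$, set $p_{n+1}=x_n$ and $w_{n+1}=y_n$.

(iii) (Modified step) If $f(x_{n+1})f(x_n)>0$, set $p_{n+1}=p_n$ and $w_{n+1}=\gamma_nw_n$.

This is Algorithm 1 of [5] in exact arithmetic, with the tolerance tests removed so that limits make sense. Throughout, $f$ is continuous, $f(a)f(b)<0$, and the run is infinite (otherwise an exact root has been found). The scaling factors may be chosen in any way, subject to

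$$0<\Gamma_{\min}\le\gamma_n\le1. \tag{2}$$

Let $[a_n,b_n]$ be the interval with ends $p_n$ and $x_n$, and let $R_n=b_n-a_n$. These intervals are nested, and $f(a_n)f(b_n)<0$. By (1),

$$|x_{n+1}-x_n|=\frac{y_n}{w_n+y_n}R_n,\qquad |x_{n+1}-p_n|=\frac{w_n}{w_n+y_n}R_n. \tag{3}$$

The first length is $R_{n+1}$ in a secant step, and the second is $R_{n+1}$ in a modified step. Hence

$$\frac{R_n}{R_{n+1}}=1+s_n,\qquad s_n=\begin{cases}w_n/y_n&\text{in a secant step,}\\ y_n/w_n&\text{in a modified step.}\end{cases} \tag{4}$$

**Definition.** Cutting the run after each secant step gives the *composed sequences* $T_1,T_2,\dots$ Each consists of zero or more modified steps followed by one secant step. The radius after $T_j$ is $R(T_j)$, and $R(T_0)=b-a$.

**Definition.** A root $\alpha$ is *regular* if there are $C,\delta>0$ such that $|f(u)|\le C|f(v)|$ whenever $|v-\alpha|<\delta$ and $u$ lies between $\alpha$ and $v$.

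If $\alpha$ has multiplicity $m>0$, meaning that $|f(x)|/|x-\alpha|^m$ has a finite nonzero limit at $\alpha$, then it is regular with $C=2$. If $f$ is monotone near $\alpha$, then $\alpha$ is regular with $C=1$. In particular, the simple and multiple roots considered in [5] are regular. The function may have several roots.

## 3. Convergence of the radius

The only fact we need about $f$ is that replacing an endpoint cannot increase $|f|$ by an unbounded factor.

**Lemma 1.** *If all roots of $f$ are regular, then for each run there is $K\ge1$ such that*

$$|f(a_{n+1})|\le K|f(a_n)|,\qquad |f(b_{n+1})|\le K|f(b_n)|\qquad\text{for all } n. \tag{5}$$

**Proof.** The sequence $a_n$ is nondecreasing, with a limit $a^*$. If $f(a^*)\ne0$, then $|f(a_{n+1})/f(a_n)|\to1$. If $f(a^*)=0$, this ratio is eventually at most $C$, since $a_n\le a_{n+1}\le a^*$. In both cases it is bounded. The same argument applies to $b_n$. □

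We can now prove form (B), with a rate.

**Theorem 1.** *Assume (5), which holds if all roots of $f$ are regular. If there are infinitely many sign inversions, then*

$$R(T_{j+2})\le\frac{R(T_j)}{\bigl(1+\sqrt{\Gamma_{\min}/K}\,\bigr)^{2}}\qquad\text{for all } j\ge0. \tag{6}$$

*Consequently $R(T_j)\to0$ and $R_n\to0$.*

**Proof.** The block $T_{j+1}T_{j+2}$ either contains a modified step $n$ followed by a secant step $n+1$, or consists of just two secant steps $n$ and $n+1$.

In the first case $x_{n+1}$ replaces the endpoint $x_n$, so by (2) and (5)

$$s_ns_{n+1}=\frac{y_n}{w_n}\cdot\frac{\gamma_nw_n}{y_{n+1}}=\gamma_n\frac{y_n}{y_{n+1}}\ge\frac{\Gamma_{\min}}{K}.$$

In the second case step $n$ follows a secant step or starts the run, so $p_n=x_{n-1}$ and $w_n=y_{n-1}$. Now $x_{n+1}$ replaces the endpoint $x_{n-1}$, so

$$s_ns_{n+1}=\frac{y_{n-1}}{y_n}\cdot\frac{y_n}{y_{n+1}}=\frac{y_{n-1}}{y_{n+1}}\ge\frac1K\ge\frac{\Gamma_{\min}}{K}.$$

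In both cases, (4) and the inequality $s_n+s_{n+1}\ge2\sqrt{s_ns_{n+1}}$ give

$$\frac{R(T_j)}{R(T_{j+2})}\ge\frac{R_n}{R_{n+2}}=(1+s_n)(1+s_{n+1})\ge\Bigl(1+\sqrt{\Gamma_{\min}/K}\Bigr)^2 .$$

This is (6). Both limits follow because $R_n$ is decreasing. □

If $f$ is monotone on $[a,b]$, then (5) holds with $K=1$, and the factor in (6) does not depend on $f$. For the Illinois method it is $6-4\sqrt2<0.35$, at any multiplicity. This rate is per pair of inversions, not per function call.

The assumption of infinitely many inversions is also necessary.

**Theorem 2.** *If there are only finitely many sign inversions, then $x_n$ converges to a root and $R_n$ has a positive limit. No regularity of the roots is needed.*

**Proof.** From some step on, $p_n$ is a fixed point $p$, the weight $w_n$ does not increase, and $x_n$ moves monotonically towards $p$. Let $\alpha=\lim x_n$. Since $f(x_n)f(p)<0$, we have $f(\alpha)f(p)\le0$ and $f(p)\neq0$. Hence $\alpha\ne p$, and $R_n\to|\alpha-p|>0$. By (3),

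$$\frac{y_n}{|x_{n+1}-x_n|}=\frac{w_n}{|x_{n+1}-p|}\le\frac{w_n}{|\alpha-p|}. \tag{7}$$

The right side is bounded and $x_{n+1}-x_n\to0$. So $y_n\to0$ and $f(\alpha)=0$. □

## 4. Some consequences of the convergence theorems

The first consequence is the corrected form of (A). It also gives the convergence of the approximations [5, Theorem 4], which was deduced there from (A).

**Theorem 3.** *If all roots of $f$ are regular, then $x_n$ converges to a root. Moreover, $R_n\to0$ if and only if there are infinitely many sign inversions.*

**Proof.** If there are finitely many inversions, apply Theorem 2. Otherwise, by Lemma 1 and Theorem 1, the intervals shrink to a point $\alpha$. Then $x_n\to\alpha$ and $f(\alpha)^2=\lim f(a_n)f(b_n)\le0$. □

For simple roots, (A) holds with no assumption on the inversions if the scaling factors also stay away from one.

**Theorem 4.** *Suppose that $f$ has a nonzero derivative at each root, and that $\gamma_n\le\Gamma_{\max}<1$ in all but finitely many modified steps. Then $R_n\to0$.*

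**Proof.** The roots are regular, so by Theorem 3 it is enough to exclude the situation of Theorem 2. In that situation $w_n\to0$ and $|x_n-\alpha|\ge|x_{n+1}-x_n|$ for large $n$. Then (7) gives $|f(x_n)|/|x_n-\alpha|\to0$, which contradicts $f'(\alpha)\ne0$. □

This applies to the Illinois method and to the methods GIll01 and ABI01 of [5, Eqs. (39) and (42)].

Finally, a test on the function value needs no condition on the roots.

**Theorem 5.** *For every continuous $f$ and every $ftol>0$, some approximation satisfies $|f(x_n)|<ftol$.*

**Proof.** Otherwise $\varepsilon=\inf_{n\ge-1} y_n$ is positive, and (5) holds with $K=\max|f|/\varepsilon$. As in the proof of Theorem 3, $x_n$ then converges to a root. This contradicts $y_n\ge\varepsilon$. □

## 5. Examples showing that the assumptions are needed

### 5.1. Form (A) fails for every constant scaling factor

Fix $\gamma\in(0,1)$, put $q=\sqrt\gamma$, and take

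$$f(x)=\frac{x^3}{1+qx}\qquad\text{on }[-1,1].$$

This function is analytic and strictly increasing, with a triple root at $0$. We claim that

$$p_n=-1,\qquad x_n=q^n,\qquad w_n=\frac{x_n^2}{1-q}.$$

This holds for $n=0$. If it holds for $n$, then (1) gives, with $x=x_n$,

$$x_{n+1}=\frac{x(1+qx)-x(1-q)}{(1+qx)+x(1-q)}=\frac{qx(1+x)}{1+x}=qx .$$

So the step is a modified one, and $w_{n+1}=q^2w_n=x_{n+1}^2/(1-q)$. This proves the claim, and $R_n=1+q^n\to1$.

The choice $\gamma=1/2$ is the Illinois method. The example also shows that Theorem 4 does not extend to multiple roots.

### 5.2. Form (A) fails for the Pegasus method at a simple root

Here $\gamma_n=1/(1+\xi_n)$, with $\xi_n=y_{n+1}/y_n$. Take $f(x)=x+x^3$ on $[-1,1/2]$ and put $g_n=1+x_n^2$. We claim that $p_n=-1$, $x_n>0$ and $w_n>g_n$ for all $n$.

This holds for $n=0$, since $2>5/4$. If it holds for $n$, then

$$x_{n+1}=x_n\,\frac{w_n-g_n}{w_n+y_n}\in(0,x_n),$$

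so the step is a modified one. Moreover $\xi_n<x_{n+1}/x_n<(w_n-g_n)/g_n$, and therefore

$$w_{n+1}=\frac{w_n}{1+\xi_n}>g_n>g_{n+1}.$$

This proves the claim, so $R_n>1$ for all $n$. Since $0<\xi_n<1$, the factors satisfy $1/2<\gamma_n<1$, as [5] requires. Thus the bound $\Gamma_{\max}<1$ cannot be removed from Theorem 4.

### 5.3. Form (B) fails for a merely continuous function

We use the Illinois method on $[0,1]$. The points $x_n$ depend on $f$ only through the values $f(x_n)$, so we may choose these values first and define $f$ afterwards. After $f(x_{-1})=-1$, we prescribe for $k=1,2,\dots$ the block of values

$$\underbrace{8^{-k},\dots,8^{-k}}_{2k\text{ times}},\quad 2^{-k},\quad -1 .$$

When $x_n$ is the first point of block $k$, we have $w_n=1$. The next $2k$ steps are modified, and their ratios in (4) are $2^i8^{-k}$ for $0\le i<2k$. These add up to less than $2^{-k}$, and they leave $w=4^{-k}$ and $y=2^{-k}$. Two secant steps follow, each with ratio $2^{-k}$, and they lead to the first point of block $k+1$.

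Hence there are infinitely many inversions, but $\sum s_n<3$, and

$$R_n=\prod_{i<n}(1+s_i)^{-1}>e^{-3}.$$

The points with value $-1$ increase strictly to some $a^*$. Those with positive values decrease strictly to some $b^*>a^*$. Define $f=-1$ on $[0,a^*]$ and $f(b^*)=0$, give $f$ its prescribed values at the points $x_n>b^*$, and interpolate linearly in the gaps.

The positive values tend to zero, so $f$ is continuous, and $b^*$ is its only root. The Illinois method applied to $f$ produces exactly this run. Thus $R(T_j)\not\to0$, and $x_n$ accumulates at both $a^*$ and $b^*$. In particular, Nguyen's theorem [8] does not extend to the Illinois method.

## 6. Conclusions

We have proved the composed-sequence form of the main theorem of [5] for regular roots, which include roots of every finite multiplicity. The accumulated scaling cancels in the product $s_ns_{n+1}$. This cancellation replaces the error analysis of [5] and gives the geometric bound (6).

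The unrestricted form of that theorem is false. For regular roots and scaling factors in $[\Gamma_{\min},1]$, the approximations of an infinite run always converge to a root, while the radius tends to zero exactly when sign inversions never cease. In exact arithmetic, therefore, a test on $|f(x_n)|$ always stops such a method, but a test on the radius alone may not.

## References

[1] G.E. Alefeld, F.A. Potra, Some efficient methods for enclosing simple zeros of nonlinear equations, BIT 32 (1992) 334–344.

[2] N. Anderson, Å. Björck, A new high order method of regula falsi type for computing a root of an equation, BIT 13 (1973) 253–264.

[3] M. Dowell, P. Jarratt, A modified regula falsi method for computing the root of an equation, BIT 11 (1971) 168–174.

[4] M. Dowell, P. Jarratt, The Pegasus method for computing the root of an equation, BIT 12 (1972) 503–508.

[5] J.M. Fernández-Díaz, C.O. Menéndez-Pérez, A common framework for modified Regula Falsi methods and new methods of this kind, Math. Comput. Simulation 205 (2023) 678–696.

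[6] J.M. Fernández-Díaz, C.O. Menéndez-Pérez, A superlinear scaling factor regula falsi root finder that detects the simple or multiple character of the root, Math. Comput. Simulation 215 (2024) 1–20.

[7] J.A. Ford, Improved Algorithms of Illinois-Type for the Numerical Solution of Nonlinear Equations, Technical Report CSM-257, University of Essex, 1995.

[8] T. Nguyen, The convergence of the Regula Falsi method, arXiv:2109.03523, 2021.

[9] J. Stoer, R. Bulirsch, Introduction to Numerical Analysis, third ed., Springer, New York, 2002.
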